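# Nonparametric Identification Without Side Information When the Errors Are Dependent: Symmetric Errors and Bounded Curved Factors

Claude

*Autonomous unpublished manuscript*

Known results that identify a nonparametric errors-in-variables regression with unknown error distributions and no side information take the two errors to be independent of each other. We remove this assumption in two settings, while keeping the errors independent of the latent variables. In the first, the error vector has any centrally symmetric distribution whose characteristic function is nonzero on a dense set. The regressor may be unbounded, its density is smooth, and the curvature of the regression function vanishes finitely often. The regression function and the density are then identified among models satisfying an explicit asymmetry condition, which is automatic for convex and concave functions. In the second setting, the errors may also contain finitely many skewed linear factors. The regressor is replaced by an unknown number of independent factors, each supported on a bounded interval and each with an arch-shaped (for example, strictly concave) effect. The number of factors, their effects, and their distributions are identified up to order and location, once mirror-image pairs are counted as symmetric error. We give a consistent estimator for the first setting and apply the second to a causal model with bounded hidden confounders.

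KEY WORDS: Correlated errors; Errors-in-variables; Hidden confounding; Phase function; Unique factorization.

## 1. INTRODUCTION

The error in a regressor is often related to the error in the outcome. The two variables may be reported by the same person, or they may respond to the same omitted shock. They may also share a mismeasured denominator, as the investment rate and Tobin's $q$ do. We study this situation through the following model.

**Model 1.** The scalar random variables $x$ and $y$ are observed, and

$$y=g(x^*)+\Delta y,\qquad x=x^*+\Delta x,$$

where the function $g$ and the distributions of the unobserved variables are unknown.

**Assumption 1.** The vector $(\Delta x,\Delta y)$ is independent of $x^*$ and has the same distribution as $(-\Delta x,-\Delta y)$.

Some restriction on the error vector is unavoidable, since it could otherwise trade places with $(x^*,g(x^*))$. Assumption 1 allows every centered elliptical distribution, and dependence of any strength or nonlinear form compatible with symmetry.

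Schennach and Hu (2013) discovered that nonlinearity can replace instruments and repeated measurements. When $x^*$, $\Delta x$, and $\Delta y$ are mutually independent, identification fails only for special parametric forms, such as $a+b\ln(e^{cx^*}+d)$. Their argument starts by factoring the characteristic function of the errors. They explain that independence reduces the dimension of the unknowns, and leave open what other assumptions could do so. Gassiat, Le Corff, and Lehéricy (2022) and Capitao-Miniconi, Gassiat, and Lehéricy (2023) treat general signals with lighter-than-normal tails, again with independent errors. The confounder model of Janzing et al. (2009) also has independent errors.

More is known for linear models. Reiersøl (1950) allowed jointly normal errors. Any finite number of nonnormal linear factors can be separated (Kagan, Linnik, and Rao 1973; Wang and Seigal 2024), and Lewbel, Schennach, and Zhang (2024) identify a confounded linear system without instruments. Delaigle and Hall (2016) used the fact that a symmetric error preserves the phase of a characteristic function, up to sign. Nghiem, Byrd, and Potgieter (2020) applied this to linear errors-in-variables regression. We borrow that idea.

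Our first result shows that the phase alone determines an asymmetric distribution on a nonlinear curve. This identifies Model 1 with no moment, tail, or analyticity conditions. Our second result permits skewed errors when the latent variables are bounded and their effects are arch-shaped. Two observed variables then identify any finite number of nonlinear factors. No genericity condition is needed, and two factors may even have the same distribution and the same effect.

Neither result contains that of Schennach and Hu, which allows skewed independent errors together with an unbounded regressor.

## 2. IDENTIFICATION RESULTS

We begin with Model 1 and three regularity conditions.

**Assumption 2.** The characteristic function of $(\Delta x,\Delta y)$ is nonzero on a dense subset of $\mathbb R^2$.

This holds, for instance, for all bounded errors and all infinitely divisible errors.

**Assumption 3.** The density $f$ of $x^*$ is continuous and of bounded variation on $\mathbb R$. It is positive and continuously differentiable on an open interval $I$, possibly unbounded, and zero elsewhere.

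**Assumption 4.** The function $g$ is twice continuously differentiable on $I$, and $g''$ has finitely many zeros.

One more condition is needed. If $g$ is odd and $f$ is even, the signal is itself symmetric and can be exchanged with an error of the same form. We exclude such symmetry by comparing points of equal slope.

Call $\theta\in g'(I)$ *regular* if it is neither a value of $g'$ at a zero of $g''$ nor a limit of $g'$ at an end of $I$. All but finitely many slopes are regular. For such a slope, let $t_1<\dots<t_n$ solve $g'(t)=\theta$, and set

$$\epsilon_j=\operatorname{sgn}g''(t_j),\qquad w_j=\frac{f(t_j)}{|g''(t_j)|^{1/2}},\qquad M_\theta(\zeta)=\sum_{j=1}^n w_j e^{i\pi\epsilon_j/4}e^{i\zeta\cdot(t_j,g(t_j))}.$$

An *exponential sum* is a finite linear combination of functions $e^{i\zeta\cdot z}$ of $\zeta\in\mathbb R^2$, with $z\in\mathbb R^2$.

**Definition 1.** A regular slope $\theta$ is *asymmetric* if (i) $M_\theta$ is not the product of an exponential sum and a nonconstant real-valued exponential sum, and (ii) $\sum_j\epsilon_jf(t_j)^2\ne0$.

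**Assumption 5.** Almost every $\theta\in g'(I)$ is asymmetric.

Condition (i) is the analog of the condition of Hayes, Lim, and Oppenheim (1980) for recovering a finite sequence from its phase. A regular slope attained once is always asymmetric. One attained twice is asymmetric exactly when $w_1\ne w_2$ and $f(t_1)\ne f(t_2)$, because unequal weights leave $M_\theta$ and its conjugate with no common complex zero.

For a logistic, probit, or cubic curve with inflection point $t_0$, Assumption 5 therefore says that $f(t_0+u)\ne f(t_0-u)$ for almost every $u$ with $t_0+u\in I$. For a normal regressor, it says that the mean is not $t_0$.

**Theorem 1.** Let Model 1 satisfy Assumptions 1–4.

1. If Assumption 5 holds, then $f$ and $g$ (on $I$) are identified among all models satisfying Assumptions 1–5.
2. If $g$ is convex or concave, then $f$ and $g$ (on $I$) are identified among all models satisfying Assumptions 1–4.

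The error distribution follows by division whenever the characteristic function of $(x,y)$ is nonzero on a dense set. Part 2 has no exceptional family. It covers exponential, logarithmic, and quadratic regressions, as well as the nonlinear members of the family $a+b\ln(e^{cx^*}+d)$.

The proof, given in the Appendix, has five steps:

1. We show that, for two equivalent models, the difference between independent draws of their signals is symmetric.
2. If the two curves share an interval of slopes, high frequencies show that they have the same points of tangency.
3. Agreement at those points spreads along the curves.
4. Short chords then show that the densities agree.
5. If the curves share no interval of slopes, symmetry defines an area-preserving map of the square of quantiles. We solve for this map and find that both signals must be symmetric.

Step 5 makes the result global. It excludes distant alternatives, about which the expansion in Step 2 says nothing.

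We now allow skewed errors and several latent variables.

**Model 2.** The observed variables satisfy

$$y=\sum_{j=1}^J g_j(x_j^*)+\Delta y,\qquad x=\sum_{j=1}^J x_j^*+\Delta x,$$

where $J$ is finite and unknown, and $x_1^*,\dots,x_J^*$ and the vector $(\Delta x,\Delta y)$ are mutually independent.

With $J=1$, this is the errors-in-variables model. Further factors can represent omitted variables, or components of the measurement error that affect the outcome nonlinearly.

**Assumption 6.** $(\Delta x,\Delta y)=S+\sum_{k=1}^K v_ke_k$, where $S$ has the same distribution as $-S$, the $e_k$ are scalar, and $S,e_1,\dots,e_K$ are mutually independent. The finite number $K$ and the fixed vectors $v_k\in\mathbb R^2$ are unknown.

This includes both Assumption 1 and arbitrary independent errors. No moments are required, and characteristic functions may vanish.

**Definition 2.** A continuous function $g$ on $[a,b]$, $a<b$, is an *arch* if every line meets its graph finitely often and its deviation from the chord joining its endpoints is, up to sign, strictly increasing and then strictly decreasing. If $x^*$ has support $[a,b]$, the distribution of $(x^*,g(x^*))$ is an *arch law*.

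**Assumption 7.** Each $(x_j^*,g_j(x_j^*))$ has an arch law with mean zero.

Every continuous strictly convex or strictly concave function is an arch, and an arch may also have inflection points. The factors need not have densities. The zero means only fix locations, since the errors need not be centered.

Call two factors *mirror images* if the distribution of one is the reflection of the other through the origin. Their sum is symmetric and can be moved into $S$, so excluding such pairs is a normalization.

**Theorem 2.** In Model 2 under Assumptions 6 and 7, the number $J$, the error distribution, and the functions $g_j$ together with the distributions of the $x_j^*$ (up to order) are identified within each of the following classes:

1. models with $S=0$;
2. models in which no two factors are mirror images.

The proof first removes the errors. It then shows that a convolution of arch laws determines its factors (Proposition 2 in the Appendix).

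Boundedness cannot be dropped. If $x_1^*,x_2^*$ are standard normal and $s=x_1^*+x_2^*$, then

$$(x_1^*)^2+(x_2^*)^2=s^2/2+(x_1^*-x_2^*)^2/2,$$

and the last term is independent of $s$. Two quadratic factors thus mimic one quadratic factor plus an error.

Some shape restriction is also needed. A uniform variable on $[-1,1]$ with effect $\sin 2\pi t$ mimics a uniform variable on $[-1/2,1/2]$ with effect $-\sin2\pi t$ and a measurement error of $\pm1/2$.

## 3. ESTIMATION

The proof of Theorem 1 uses only the phase, so Model 1 can be estimated without modeling the errors. Let $\mu$ be the distribution of $(x^*,g(x^*))$, and let hats denote characteristic functions. Let $\phi_n$ be the empirical characteristic function of an iid sample of $(x,y)$, and let $W$ be the standard normal distribution on $\mathbb R^2$. For a candidate distribution $\nu$, define

$$Q_n(\nu)=\int\big(\operatorname{Im}[\phi_n\,\overline{\hat\nu}\,]\big)^2\,dW.$$

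Let $\Theta_1\subset\Theta_2\subset\cdots$ be weakly compact sets of signal distributions satisfying Assumptions 3–5. Take the first $m$ with $\min_{\Theta_m}Q_n\le n^{-1/2}$, or $m=1$ if there is none. Let $\mu_n$ minimize $Q_n$ over $\Theta_m$.

**Proposition 1.** If Assumptions 1–5 hold and $\mu\in\bigcup_m\Theta_m$, then $\mu_n\to\mu$ weakly, in probability.

*Proof.* Define $Q$ like $Q_n$, using the characteristic function $\phi$ of $(x,y)$. Then $|Q_n^{1/2}-Q^{1/2}|\le\|\phi_n-\phi\|_{L^2(W)}=O_p(n^{-1/2})$ uniformly, and $Q(\mu)=0$. Suppose $\mu\in\Theta_{m_0}$. With probability tending to one, $\mu_n\in\Theta_{m_0}$ and $Q(\mu_n)\le4n^{-1/2}$. The function $Q$ is continuous. Moreover, $Q(\nu)=0$ implies (A.1) below, and hence $\nu=\mu$. Compactness gives the result. ∎

We make no claim about rates of convergence.

## 4. APPLICATION

Consider a treatment $x$ with an unknown Borel causal effect $k$ and an unknown number of hidden confounders:

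$$x=\sum_{j=1}^Jx_j^*+\eta,\qquad y=k(x)+\sum_{j=1}^Jg_j(x_j^*)+\varepsilon.$$

No instrument or proxy is observed.

**Corollary 1.** Suppose that $x_1^*,\dots,x_J^*,\eta,\varepsilon$ are mutually independent, that Assumption 7 holds, and that $\eta$ has an everywhere positive density. Then $k$ is identified almost everywhere up to an additive constant. The number $J$ is identified, as are the functions $g_j$ and the distributions of the confounders, up to order.

*Proof.* Let $C_t$ be the distribution of $\sum_jg_j(x_j^*)$ given $x=t$. Since $\eta$ has a positive density, the compact support of $C_t$ does not depend on $t$. The conditional characteristic function of $y$ is $e^{i\gamma k(t)}\hat C_t(\gamma)E[e^{i\gamma\varepsilon}]$.

Mark an equivalent model by tildes, and cross-multiply the identities at $t$ and $s$. The factors involving $\varepsilon$ and $\tilde\varepsilon$ cancel near $\gamma=0$, and what remains is entire in $\gamma$. Hence, for almost all $t,s$,

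$$\delta_{k(t)+\tilde k(s)}*C_t*\tilde C_s=\delta_{\tilde k(t)+k(s)}*\tilde C_t*C_s.$$

Comparing the lower ends of the supports shows that $k-\tilde k$ is constant. Now apply part 1 of Theorem 2 to $(x,y-k(x))$. ∎

The recovery of $k$ is a frontier argument, related to that of Ben-Moshe and Genesove (2025). Theorem 2 supplies the rest of the structure.

## 5. CONCLUSION

Independence between the two errors is not essential for identification without side information. Central symmetry can replace it for a smooth, asymmetric signal, whether bounded or not. For bounded factors with arch-shaped effects, the errors can also contain skewed linear components, and the number of factors is unrestricted. Two questions remain open: identification with skewed dependent errors and an unbounded regressor, and the attainable rates of estimation.

## APPENDIX: PROOFS

### A.1 Proof of Theorem 1

Write $p(t)=(t,g(t))$, and let $\mu$ be the law of $p(x^*)$. Let an equivalent model have regression function $h$, density $\tilde f$, interval $\tilde I$, curve $\tilde p(s)=(s,h(s))$, and signal law $\nu$.

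**Step 1: Removing the errors.** We have $\hat\mu\psi=\hat\nu\tilde\psi$, where the error characteristic functions $\psi,\tilde\psi$ are real. Multiplying by $\overline{\hat\nu}$ and using Assumption 2 and continuity gives

$$\hat\mu\,\overline{\hat\nu}\ \text{ is real on }\mathbb R^2.\tag{A.1}$$

Equivalently, if $T\sim f$ and $\tilde T\sim\tilde f$ are independent, then $Z=p(T)-\tilde p(\tilde T)$ has the same law as $-Z$. We show that (A.1) implies $\mu=\nu$.

Let $U$ be the interior of $g'(I)\cap h'(\tilde I)$. Steps 2–4 assume $U\neq\emptyset$, and Step 5 excludes $U=\emptyset$.

**Step 2: Common tangents.** Let $U_0$ consist of the slopes in $U$ that are regular for both models. Fix $\theta\in U_0$ and $\zeta=(\xi,\gamma)$, and put $\zeta_\lambda=\zeta+\lambda(-\theta,1)$. In $\hat\mu(\zeta_\lambda)=\int e^{i\zeta_\lambda\cdot p(t)}f(t)\,dt$, the derivative of the phase is

$$(\lambda+\gamma)(g'(t)-\theta)+\xi+\gamma\theta.$$

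It is monotone on each of finitely many fixed intervals. Outside the intervals $|t-t_j|\le R/\sqrt\lambda$, its modulus is at least $cR\sqrt\lambda$ for large $\lambda$, with $c>0$ independent of $R$. Since $f$ has bounded variation, van der Corput's lemma (Stein 1993, chap. VIII) bounds this part of the integral by $O(1/(R\sqrt\lambda))$.

On the remaining intervals, the substitution $t=t_j+r/\sqrt\lambda$ gives truncated Fresnel integrals in the limit. Letting $\lambda$ and then $R$ tend to infinity,

$$\sqrt{\lambda/2\pi}\;\hat\mu(\zeta_\lambda)=\sum_jw_je^{i\pi\epsilon_j/4}e^{i\lambda(g(t_j)-\theta t_j)}e^{i\zeta\cdot p(t_j)}+o(1).$$

The same expansion holds for $\nu$. By Dirichlet's approximation theorem, all the factors depending on $\lambda$ in the two sums tend to one along some sequence $\lambda\to\infty$. Thus (A.1) gives

$$M_\theta\overline{\tilde M_\theta}=\overline{M_\theta}\tilde M_\theta.\tag{A.2}$$

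We claim that $\tilde M_\theta$ is a real multiple of $M_\theta$ for almost every $\theta\in U_0$.

For part 1, take $\theta$ asymmetric in both models. The exponents in (A.2) generate a free abelian group of finite rank. The exponential sums over this group form a Laurent polynomial ring, which has unique factorization. A greatest common divisor of $M_\theta$ and $\overline{M_\theta}$ equals its own conjugate up to a monomial, so it is an exponential times a real-valued sum. By condition (i), it is a unit. The same holds for $\tilde M_\theta$. Hence $M_\theta$ and $\tilde M_\theta$ divide each other, so $\tilde M_\theta=ce^{i\zeta\cdot z}M_\theta$. Equation (A.2) forces $z=0$ and $c$ real.

For part 2, $M_\theta$ has a single term, with sign $\epsilon$. At $\zeta=0$, (A.2) says that $\sum_j\tilde w_je^{i\pi(\epsilon-\tilde\epsilon_j)/4}$ is real. Its nonreal terms cannot cancel, so every $\tilde\epsilon_j$ equals $\epsilon$. Successive signs alternate, so $\tilde M_\theta$ also has a single term. Equation (A.2) then gives the claim.

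**Step 3: The curves agree.** On each component of $U_0$, the points $t_j(\theta)$ are constant in number and continuously differentiable. By Step 2 and continuity, the two curves have the same points of slope $\theta$ for every $\theta\in U_0$. Therefore

$$O=\{t\in I:g'(t)\in U_0\}=\{t\in\tilde I:h'(t)\in U_0\}$$

is open and nonempty, and $g=h$ on $O$. Comparing weights gives

$$\tilde f(t)=c(g'(t))f(t),\qquad t\in O,\tag{A.3}$$

for a continuously differentiable function $c$ on $U_0$.

Let $E$ be the interior of $\{t\in I\cap\tilde I:g(t)=h(t)\}$, and let $t\in I\cap\tilde I$ be a limit point of $E$. Then $g'(t)=h'(t)$, and this slope lies in the closure of $U$. If it lies in $U$, a punctured neighborhood of $t$ lies in $O$. If it is an endpoint of $U$, it is an extreme value of $g'$ or of $h'$. That derivative takes values in $U_0$ on a punctured neighborhood of $t$, which again lies in $O$.

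In both cases $t\in E$. By connectedness, $g=h$ on $I\cap\tilde I$. Let $G$ denote their common extension to $I\cup\tilde I$.

**Step 4: The densities agree.** Changing $Z$ to $-Z$ reverses $T-\tilde T$ and preserves the slope of the chord. Thus, for bounded continuous $\omega$ and almost every $r$,

$$\int\big[f(t+r)\tilde f(t-r)-f(t-r)\tilde f(t+r)\big]\,\omega\!\left(\frac{G(t+r)-G(t-r)}{2r}\right)dt=0.$$

Take $\omega$ supported close to some $\theta\in U_0$. Outside neighborhoods of the $t_j(\theta)$, the function $G'$ is bounded away from $\theta$. For small $r$, the integrand is therefore supported in a fixed compact subset of $O$. Dividing by $2r$ and letting $r\to0$ gives $\int(f'\tilde f-f\tilde f')\,\omega(G')\,dt=0$.

By (A.3), $f'\tilde f-f\tilde f'=-f^2c'(g')g''$ on $O$. Changing variables to the slope yields

$$c'(\theta)\sum_j\epsilon_jf(t_j(\theta))^2=0.$$

Condition (ii), which is automatic in part 2, gives $c'=0$. Since $O$ omits only finitely many points of $I\cap\tilde I$, the ratio $\tilde f/f$ is a positive constant on that interval. Both densities are continuous on $\mathbb R$, so neither can reach zero at an endpoint while the other stays positive. Hence $I=\tilde I$, the constant is one, and $\mu=\nu$.

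**Step 5: No common slopes.** Suppose $U=\emptyset$. Subtract the same linear function from $g$ and $h$, and change both signs if necessary. This preserves (A.1) and arranges that $g'\ge0\ge h'$, with equality at finitely many points at most.

The map $\Phi(t,s)=p(t)-\tilde p(s)$ is then a homeomorphism from $I\times\tilde I$ onto

$$\Omega=\{(r,y):r\in I-\tilde I,\ \ell_-(r)<y<\ell_+(r)\}.$$

Here $\ell_\pm(r)$ are the limits of the increasing function $g(t)-h(t-r)$ at the ends of its domain. They are continuous in $r$ as extended real functions. The Jacobian $g'(t)-h'(s)$ is positive off a finite set, so $Z$ has a density that is positive almost everywhere on $\Omega$ and zero elsewhere. Symmetry gives $\Omega=-\Omega$ up to a null set, and hence exactly, by continuity of $\ell_\pm$.

Consequently, each $(t,s)$ has a unique partner $(t^\circ,s^\circ)=\Phi^{-1}(-\Phi(t,s))$, characterized by

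$$p(t)+p(t^\circ)=\tilde p(s)+\tilde p(s^\circ).\tag{A.4}$$

Pass to the quantile coordinates $u=\Pr(T\le t)$ and $v=\Pr(\tilde T\le s)$. The partner map is a homeomorphism of $(0,1)^2$ that is continuously differentiable off a finite set. It preserves area, by symmetry of $Z$, and it preserves orientation. Therefore

$$du\wedge dv=du^\circ\wedge dv^\circ.$$

Equation (A.4) is symmetric in $t$ and $t^\circ$, so the partner of $(u^\circ,v)$ is $(u,v^\circ)$. Pulling the last identity back by $(u,v)\mapsto(u^\circ,v)$ gives $du^\circ\wedge dv=du\wedge dv^\circ$. Adding and subtracting the two identities, we obtain, off a finite set,

$$d(u+u^\circ)\wedge d(v-v^\circ)=0,\qquad d(u-u^\circ)\wedge d(v+v^\circ)=0.\tag{A.5}$$

For fixed $u$, the map $v\mapsto v^\circ$ is a continuous involution of $(0,1)$, again by (A.4). It is decreasing. Indeed, if $s$ and $s^\circ$ both increased, (A.4) would make $t^\circ$ increase and $g(t^\circ)$ decrease.

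Thus each level set $\{v-v^\circ=w\}$, $|w|<1$, is a graph over the whole interval $0<u<1$. For all but finitely many $w$, this graph is continuously differentiable, and (A.5) shows that $u+u^\circ$ is constant along it. The constant lies in $(u,u+1)$ for every $u\in(0,1)$, so it equals one. By continuity, $u^\circ=1-u$ everywhere. The same argument gives $v^\circ=1-v$.

The left side of (A.4) now depends only on $t$, and the right side only on $s$. Both are therefore constant. As $t\mapsto t^\circ$ preserves the law of $T$, the law $\mu$ is symmetric about a point. The points of any regular slope then come in pairs with equal density and opposite curvature, so condition (ii) fails at every regular slope. This is impossible in both parts of the theorem. ∎

### A.2 Unique Factorization of Arch Laws

**Proposition 2.** Let $\mu_1,\dots,\mu_m,\nu_1,\dots,\nu_n$ be arch laws. If $\mu_1*\dots*\mu_m$ is a translate of $\nu_1*\dots*\nu_n$, then $m=n$ and, after reordering, each $\nu_j$ is a translate of $\mu_j$.

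The proof adapts the Newton polytope method for polynomials (see Gao 2001) to measures. It uses two classical results.

- **Titchmarsh–Lions theorem** (Hörmander 1990, theorem 4.3.3). For nonzero compactly supported distributions, the convex hull of the support of a convolution is the sum of the convex hulls of the supports.
- **Artin–Schreier theory** (Bochnak, Coste, and Roy 1998, chap. 1). Suppose a subset of a field contains all squares, is closed under sums and products, and omits $-1$. Then it is nonnegative in some ordering of the field. Every ordered field has a real closure, in which positive elements have positive roots of all orders.

Let $\mathcal M$ be the convolution ring of compactly supported finite real signed measures on $\mathbb R^2$. By the first result, it has no zero divisors.

Let $\mathcal A$ be the subring of measures supported in $\{y\ge0\}$ whose support meets the axis $\{y=0\}$ in finitely many *contact points*. Let $\mathcal G$ be the ring of those with no contact point other than the origin, taken modulo those with no contact point at all. Minimal heights add under convolution, so $\mathcal G$ has no zero divisors. Its field of fractions $\mathbb K$ contains $\mathbb R$ as the multiples of $\delta_0$. Let $\mathcal P\subset\mathcal G$ consist of the classes of nonnegative measures whose support contains the origin.

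For $\sigma\in\mathcal A$, define the formal sum

$$\operatorname{in}(\sigma)=\sum_tG_tX^t.$$

The sum runs over the contact points $(t,0)$. The coefficient $G_t\ne0$ is the class of $\sigma$ restricted to a small disk about $(t,0)$ and translated to the origin. What is left of $\sigma$ outside the disks has no contact point. Hence $\operatorname{in}$ is a ring homomorphism into $\mathbb K[X^{\mathbb R}]$, the ring of finite sums with real exponents.

**Lemma 1.** The field $\mathbb K$ has an ordering in which every element of $\mathcal P$ is positive.

*Proof.* We first show that $\sum_jP_jV_j^2=0$, with $P_j\in\mathcal P$ and $V_j\in\mathcal G$, forces every $V_j=0$. Choose representatives, taking the $P_j$ nonnegative. The sum is supported in $\{y\ge4c\}$ for some $c>0$. Fix $\tau\in\mathbb R$ and write $\mathcal L\sigma=\int e^{\tau x-\lambda y}\,d\sigma$. As $\lambda\to+\infty$,

$$\sum_j(\mathcal LP_j)(\mathcal LV_j)^2=O(e^{-4c\lambda}).$$

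Each term is nonnegative, and $\mathcal LP_j$ is at least a positive constant times $e^{-2c\lambda}$. Hence $\mathcal LV_j=O(e^{-c\lambda})$.

The function $e^{c\lambda}\mathcal LV_j$ is entire of exponential type in $\lambda$ and bounded on the imaginary and positive real axes. By the Phragmén–Lindelöf theorem, it is bounded in the right half-plane. By the Paley–Wiener theorem, the $y$-marginal of $e^{\tau x}V_j$ vanishes on $[0,c)$. This holds for every $\tau$, so $V_j$ vanishes on $\{y<c\}$ and is zero in $\mathcal G$.

Clearing denominators now shows that $-1$ is not a sum $\sum_jP_jk_j^2$ with $k_j\in\mathbb K$. The set of such sums satisfies the Artin–Schreier conditions and contains $\mathcal P$. ∎

**Lemma 2.** Let $\mu\ne\nu$ be arch laws in $\{y\ge0\}$ with endpoints $(0,0)$ and $(L,0)$. Write $\operatorname{in}(\mu)=A+BX^L$ and $\operatorname{in}(\nu)=\tilde A+\tilde BX^L$. If $A\tilde B=\tilde AB$, then for some $c>0$ the support of the nonzero measure $\nu-c\mu$ has either one lowest point, or two lowest points less than $L$ apart.

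*Proof.* Parameterize the ends of the arches by height. Then $A$ and $B$ are represented by images of fully supported measures $\alpha,\beta$ on a small interval $[0,\delta_0]$ under the maps $u\mapsto(a(u),u)$ and $v\mapsto(-b(v),v)$. The functions $a,b$ are continuous, strictly increasing, and zero at zero. Use tildes for $\nu$.

The two convolutions representing $A\tilde B$ and $\tilde AB$ agree below some height $\delta\in(0,\delta_0)$. At a height $d<\delta$, their supports are $[-\tilde b(d),a(d)]$ and $[-b(d),\tilde a(d)]$. Hence $a=\tilde a$ and $b=\tilde b$ on $[0,\delta)$.

The map $(u,v)\mapsto(a(u)-b(v),u+v)$ is injective, so $\alpha\otimes\tilde\beta=\tilde\alpha\otimes\beta$ on $[0,\delta/2)^2$. It follows that $\tilde\alpha=c\alpha$ and $\tilde\beta=c\beta$ on $[0,\delta/2)$, with the same $c>0$.

The measure $\nu-c\mu$ is nonzero, because $\mu$ and $\nu$ are distinct probability measures. Its support has minimal height $d\ge\delta/2$, and the two graphs coincide below that height. Every point of height $d$ on the graph of $\nu$ is a limit of lower points of that graph, so it also lies on the graph of $\mu$. The latter has at most two points of height $d$, and they are less than $L$ apart. ∎

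*Proof of Proposition 2.* If one side is empty, so is the other. Otherwise, among all $m+n$ laws, choose one whose $x$-range has the greatest length $L$. Exchanging sides and relabeling if necessary, call it $\mu=\mu_1$.

Apply a common map $(x,y)\mapsto(x,\pm(y-sx))$ and translate each law separately. We can arrange that all the laws lie in $\mathcal A$, each has its leftmost contact point at the origin, and $\mu$ has endpoints $(0,0)$ and $(L,0)$. Then $\operatorname{in}(\mu)=A+BX^L$ with $A,B\in\mathcal P$, and $\mu$ divides $\nu_1*\dots*\nu_n$ in $\mathcal M$.

Order $\mathbb K$ by Lemma 1, and let $\mathbb F$ be its real closure. Choose an additive map $q:\mathbb R\to\mathbb Q$ with $q(L)=1$. Define a homomorphism of $\mathbb K$-algebras $\chi:\mathbb K[X^{\mathbb R}]\to\mathbb F(i)$ by

$$\chi(X^t)=(A/B)^{q(t)}e^{i\pi t/L}.$$

Then $\chi(\operatorname{in}\mu)=0$, while $\chi(X^t)$ has positive imaginary part for $0<t<L$.

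We claim that $\chi(\operatorname{in}N)=0$ whenever $N\in\mathcal A$ is a multiple of $\mu$ in $\mathcal M$. Reducing exponents modulo $L$, write

$$\operatorname{in}(N)=V\operatorname{in}(\mu)+R,$$

where all exponents of $R$ lie in $[0,L)$. Choose a nonzero $C\in\mathcal G$ clearing the denominators of $V$, and represent $C$ and $CV$ by measures $\sigma,\tau\in\mathcal A$. The measure $\sigma*N-\tau*\mu$ is a multiple of $\mu$, and its image under $\operatorname{in}$ is $CR$. If $R\ne0$, the bottom face of the convex hull of its support is shorter than $L$. By the Titchmarsh–Lions theorem, that face contains a translate of the chord of $\mu$, which has length $L$. So $R=0$, proving the claim.

Suppose now that no $\nu_k$ equals $\mu$. For each $k$, we construct a translate $\sigma_k\in\mathcal A$ of some $\nu_k-c_k\mu$ such that $\chi(\operatorname{in}\sigma_k)\ne0$. If $\chi(\operatorname{in}\nu_k)\ne0$, take $\sigma_k=\nu_k$.

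Otherwise, note that $\operatorname{in}(\nu_k)$ has positive coefficients and, by the choice of $L$, exponents in $[0,L]$. Taking imaginary parts excludes all exponents except $0$ and $L$. Hence $\operatorname{in}(\nu_k)=\tilde A+\tilde BX^L$ with $A\tilde B=\tilde AB$. The two contact points are the endpoints of $\nu_k$, since its $x$-range has length at most $L$.

Take the measure given by Lemma 2, and translate its leftmost lowest point to the origin to obtain $\sigma_k$. Then $\operatorname{in}(\sigma_k)$ is $G_0$ or $G_0+G_1X^\ell$, with $0<\ell<L$ and nonzero $G_0,G_1\in\mathbb K$. Neither is annihilated by $\chi$, because the first is a nonzero scalar and the image of the second has nonzero imaginary part.

The convolution $N=\sigma_1*\dots*\sigma_n$ is a multiple of $\mu$, yet $\chi(\operatorname{in}N)=\prod_k\chi(\operatorname{in}\sigma_k)\ne0$. This contradicts the claim. So some $\nu_k$ equals $\mu$. Cancel it and proceed by induction. ∎

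### A.3 Proof of Theorem 2

We remove the linear factors by differentiation, as in Kagan, Linnik, and Rao (1973), and then examine complex zeros, as in Gassiat, Le Corff, and Lehéricy (2022).

**Lemma 3.** The entire characteristic function of an arch law $\kappa$ does not vanish identically on any line $\{\zeta_0+\lambda u:\lambda\in\mathbb C\}$ with $\zeta_0\in\mathbb C^2$ and $u\in\mathbb R^2\setminus\{0\}$.

*Proof.* On the graph, $u\cdot p(t)=c_1\varphi(t)+c_2t+c_3$, where $\varphi\ge0$ is the absolute deviation from the chord. This function has a maximum or a minimum that is attained at a single point. That point is an endpoint if $c_2\ne0$, and the apex if $c_2=0$.

The sets on which $u\cdot p$ is close to this extreme value shrink to that point and have positive mass. The integral of $e^{i\zeta_0\cdot p}\,d\kappa$ over a small such set is therefore nonzero. So the image of $e^{i\zeta_0\cdot p}\kappa$ under $p\mapsto u\cdot p$ is a nonzero measure. Its Fourier transform is $\lambda\mapsto\hat\kappa(\zeta_0+\lambda u)$. ∎

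Let $\mu$ and $\nu$ be the convolutions of the factor laws in two equivalent models. Define a meromorphic function on $\mathbb C^2$ by

$$H(\zeta)=\frac{\hat\mu(\zeta)}{\hat\nu(\zeta)}\ \ \text{in class 1},\qquad H(\zeta)=\frac{\hat\mu(\zeta)\hat\nu(-\zeta)}{\hat\mu(-\zeta)\hat\nu(\zeta)}\ \ \text{in class 2}.$$

Near the real origin, all characteristic functions are nonzero, and the symmetric error components cancel from $H$. There, $\ln H$ is a finite sum of continuous functions, each depending on a single real linear form. We may choose nonzero real vectors $u_1,\dots,u_r$, $r\ge1$, so that each form annihilates one of them. Differentiating in the sense of distributions gives

$$\partial_{u_1}\cdots\partial_{u_r}\ln H=0.$$

The left side is meromorphic, so the identity holds on $\mathbb C^2$.

Suppose $H$ has a curve of zeros or poles. Near a generic point of it, $H$ is $\rho^m$ times a nonvanishing holomorphic function, where $\rho=0$ defines the curve, $d\rho\ne0$, and $m\ne0$. The most singular term of the last display is

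$$m(-1)^{r-1}(r-1)!\,\rho^{-r}\prod_l\partial_{u_l}\rho.$$

Hence some $\partial_{u_l}\rho$ vanishes along the curve, which is therefore a piece of a line with direction $u_l$. The characteristic function of some factor, or of its reflection, then vanishes on that whole line. Reflections of arch laws are arch laws, so this contradicts Lemma 3.

Thus $H$ is entire and has no zeros. On each complex line through the origin, it is a quotient of functions of exponential type, so it equals $e^{c\lambda}$ by Hadamard's theorem. The zero means give $c=0$. Hence $H=1$.

In class 1, this says $\mu=\nu$. Proposition 2 and the zero means identify the factors.

In class 2, it says $\mu*\nu^-=\mu^-*\nu$, where the superscript denotes reflection through the origin. Let $n(\kappa)$ and $\tilde n(\kappa)$ count the occurrences of the arch law $\kappa$ in the two models. Proposition 2 gives

$$n(\kappa)-n(\kappa^-)=\tilde n(\kappa)-\tilde n(\kappa^-).$$

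Reflection moves an arch to the other side of its chord, so $\kappa\ne\kappa^-$. As neither model has a mirror pair, at least one term on each side is zero. Taking positive parts gives $n(\kappa)=\tilde n(\kappa)$.

In both classes, $\hat\mu=\hat\nu$ is nonzero on a dense subset of $\mathbb R^2$. Division and continuity identify the error distribution. ∎
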